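# A SLEPIAN–WOLF THEOREM FOR STABLE DISTRIBUTED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several sensors take linear measurements of correlated real vectors. A central decoder must recover the vectors with high probability, with an error proportional to the measurement noise up to a vanishing term. We determine the closure of the set of achievable sampling rates, in the limit of long vectors, for every correlation model of bounded power. The region has the Slepian–Wolf form, but its bounds are in general not the conditional information dimensions. Separate sensing costs nothing in total rate for models that are homogeneous across scales, including memoryless mixtures of densities on manifolds. Without homogeneity, $L$ separate sensors can need $L$ times the centralized rate, and never more. For a white Gaussian signal of length $N$ and its image under a filter with $K\to\infty$ Gaussian taps, $K/N\to\kappa$, the region is $R_1,R_2\ge\kappa$, $R_1+R_2\ge1+\kappa$.

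**Index Terms**— Distributed Sensing, Information Dimension, Noise Sensitivity, Slepian–Wolf Coding, Sparse Filtering

## 1. INTRODUCTION

Consider a network in which each sensor observes one of several correlated signals and reports a few linear measurements of it. Roy, Hormati, Lu and Vetterli [1], [2] proposed this setup as the sampling counterpart of the Slepian–Wolf problem [3]. They asked which numbers of measurements suffice, how much is lost by sensing separately, and how to decode. For two signals linked by a sparse filter, they gave an almost sure recovery scheme and tested its robustness by simulation. They left open the sampling regions of other correlation models.

Related work covers particular classes of signals. Baron et al. [4] obtained Slepian–Wolf type bounds for jointly sparse vectors. For one sensor, Wu and Verdú [5], [6] related the sampling rate to Rényi's information dimension. They proved that it is the threshold for bounded noise sensitivity of linear encoders when the source is a memoryless discrete–continuous mixture. Donoho, Javanmard and Montanari [7] showed that rates above the upper MMSE dimension suffice for more general memoryless sources. Closest to our subject, Haghighatshoar and Abbe [8] and Haghighatshoar [9] obtained a multi-sensor region bounded by joint and conditional information dimensions. Their sources are memoryless linear images of independent variables without singular part.

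Our first contribution is the exact asymptotic region for noise-stable recovery, with any number of sensors and no assumption beyond bounded power. The correlation may be nonlinear, singular or nonstationary. The bound for a set $S$ of signals is the cost of *refining* them when the other signals are already known at the target resolution, taken over the worst range of scales.

The second contribution is an exact account of the loss due to separate sensing. For discrete memoryless sources this loss is always zero [3]. Here it is zero under a homogeneity condition, but it can reach a factor of $L$ for $L$ memoryless signals, each uniformly distributed.

We borrow the random binning argument of Cover [10], the information spectrum treatment of general sources [11], [12], and Assouad's idea of measuring dimension over the worst range of scales [13]. The difficulty specific to several sensors is that a wrong candidate can differ from the true signals at a different scale for each of them. Lemma 2 controls all these possibilities with one inequality per subset.

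Section 2 states the problem and the main theorem. Sections 3 and 4 prove its converse and direct parts. The cost of separate sensing is studied in Section 5, and two families of models are worked out in Section 6. Section 7 concludes.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

### 2.1. Correlation Models

Let $\Lambda=\{1,\dots,L\}$. We stack signals $x_1,\dots,x_L\in\mathbb R^N$ into a vector $x$, and write $x_S=(x_i)_{i\in S}$ for $S\subseteq\Lambda$. For a vector $v$ of any length, put
$$|v|=\|v\|_2/\sqrt N,\qquad [v]_k=2^{-k}\lfloor 2^kv\rfloor ,$$
with the floor taken entrywise. Logarithms are in base 2.

**Definition 1 (Correlation Model)** A model is a sequence of random vectors $x\in\mathbb R^{LN}$, indexed by $N\to\infty$, of *bounded power*: $\Pr(|x|\le p)\to1$ for some constant $p$. We may assume $p\ge\sqrt L$. The model is *memoryless* if, for a fixed frame length $n$, it consists of $N/n$ independent copies of a vector $X=(X_1,\dots,X_L)\in\mathbb R^{Ln}$ with finite second moment.

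### 2.2. Distributed Sensing and Problem Statement

There is a fixed finite set of sensors. Sensor $\ell$ observes the signals in a nonempty set $T_\ell\subseteq\Lambda$ and sends $A_\ell x_{T_\ell}\in\mathbb R^{M_\ell}$. Every signal is observed by some sensor. The *distributed* scenario is $T_\ell=\{\ell\}$, $\ell\in\Lambda$. The *centralized* scenario has one sensor observing $\Lambda$. The stacked measurements are denoted by $Ax$.

**Definition 2 (Stable Achievability)** Rates $(R_\ell)$ are achievable if there are a constant $C$, a sequence $\varepsilon_N\to0$, matrices $A_\ell$ of operator norm at most 1 with $\limsup M_\ell/N\le R_\ell$, and decoders $\psi$ such that
$$|\psi(Ax+e)-x|\le C|e|+\varepsilon_N\quad\text{for all }e\tag{1}$$
holds for all $x$ in a set of probability tending to one. The *sampling region* is the closure of the set of achievable rates.

Under this criterion, the questions of [1] become:

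1. What is the sampling region?
2. How does the least distributed sum rate compare with the centralized rate?
3. What is the cost of decoding?

### 2.3. The Sampling Region

For discrete random variables $U,V$ depending on $N$, let $\imath(U|V)=-\log P_{U|V}(U|V)$. Let $\overline H(U|V)$ be the infimum of the numbers $a$ with $\Pr(\imath(U|V)\le aN)\to1$. Let $\underline H(U|V)$ be the supremum of those with $\Pr(\imath(U|V)\ge aN)\to1$.

Equivalently, $\overline H(U|V)$ is the infimum of the numbers $a$ for which there are *lists* $\mathcal L(v)$ of size at most $2^{aN}$ with $\Pr(U\in\mathcal L(V))\to1$. In one direction, list the values of conditional probability at least $2^{-aN}$. In the other, the event $\{U\in\mathcal L(V),\ \imath(U|V)>(a+\gamma)N\}$ has probability at most $2^{-\gamma N}$.

**Definition 3 (Refinement Dimension)** For $S\subseteq\Lambda$ and integers $k\ge0$, $m\ge1$, let
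$$V_S(k,m)=\big([x_S]_k,\,[x_{S^c}]_{k+m}\big),\qquad h_S(k,m)=\overline H\big([x]_{k+m}\,\big|\,V_S(k,m)\big).$$
The refinement dimension of $S$ is
$$D(S)=\lim_{m\to\infty}\frac1m\,\sup_{k\ge0}h_S(k,m).\tag{2}$$

Composing lists gives $h_S(k,m+m')\le h_S(k,m)+h_S(k+m,m')$, so the limit exists by subadditivity. Moreover, $V_{S\cup\{i\}}$ is a function of $V_S$, and leaves at most $2^{mN}$ possible values for $V_S$. Hence
$$D(\emptyset)=0,\qquad D(S)\le D(S\cup\{i\})\le D(S)+1.\tag{3}$$
For a memoryless model, the law of large numbers reduces $h_S$ to a Shannon entropy of one frame:
$$h_S(k,m)=\tfrac1n\,H\big([X_S]_{k+m}\,\big|\,[X_S]_k,\,[X_{S^c}]_{k+m}\big).\tag{4}$$

Say that sensor $\ell$ *sees* $S$ if $T_\ell\cap S\ne\emptyset$. Let $R(S)$ be the total rate of the sensors that see $S$. In the distributed scenario, $R(S)=\sum_{i\in S}R_i$.

**Theorem 1** For every model of bounded power, the sampling region consists of the nonnegative rates such that
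$$R(S)\ge D(S)\quad\text{for all }S\subseteq\Lambda.\tag{5}$$

The proof uses two elementary estimates.

**Lemma 1** Let $B$ be a Euclidean ball of radius $t\sqrt N$ in $\mathbb R^M$.

(a) If $t\ge1$, then $B$ contains at most $e^N(3t)^M$ integer points.

(b) A standard Gaussian vector lies in $B$ with probability at most $e^{N/2}t^M$.

*Proof:* Let $c$ be the center. For (a), bound the indicator of $B$ by $\exp(N-\|u-c\|^2/t^2)$. The sum over each integer coordinate is at most $1+\sqrt\pi\,t\le3t$. For (b), bound the indicator by $\exp(N/2-\|u-c\|^2/(2t^2))$, bound the density by $(2\pi)^{-M/2}$, and integrate. ∎

## 3. NECESSARY RATES

A measurement of a signal known to accuracy $2^{-k}$ carries about $m$ new bits at noise level $2^{-k-m}$, whatever the value of $k$. This gives the converse.

**Proposition 1** Achievable rates satisfy (5).

*Proof:* Fix $S,k,m$ and put $\sigma=2^{-k-m}$. Implied constants do not depend on $k$, $m$ or $N$. Regard $v=V_S(k,m)$ as a vector in $\mathbb R^{LN}$, and define noisy measurements $y$ as follows.

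If sensor $\ell$ does not see $S$, let $y_\ell=A_\ell v_{T_\ell}$. Otherwise, let $y_\ell=A_\ell v_{T_\ell}+\sigma u_\ell$, where the integer vector $u_\ell$ is obtained by rounding
$$(A_\ell x_{T_\ell}-A_\ell v_{T_\ell})/\sigma$$
toward zero. Then $|y-Ax|=O(\sigma)$ and $|u_\ell|\le\sqrt L\,2^m$.

By Lemma 1(a), for given $v$ the vector $y$ takes at most $2^{mR(S)N+O(N)}$ values when $N$ is large. If (1) holds and $\varepsilon_N\le\sigma$, then
$$|[x]_{k+m}-\psi(y)|=O(\sigma).$$
By Lemma 1(a) again, each $y$ leaves $2^{O(N)}$ values for $[x]_{k+m}$. These lists show that $h_S(k,m)\le mR(S)+O(1)$. Take the supremum over $k$, divide by $m$, and let $m\to\infty$. ∎

Linearity was not used, so the bound holds for all 1-Lipschitz encoders. It also holds when each measurement row is chosen using all noisy values received so far, provided the resulting matrices always have norm at most 1. In that case $y$ is built one entry at a time and is still determined by $v$ and the $u_\ell$.

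## 4. STABLE RECOVERY

### 4.1. Distributed Sensing Algorithm

Let the rates satisfy (5), and let $\gamma>0$. Fix $m$ such that
$$\sup_kh_S(k,m)<m(R(S)+\gamma)\quad\text{for all }S.$$
Put $Q=2^m$ and $x^{(t)}=[x]_{tm}$, so that $|x-x^{(t)}|\le pQ^{-t}$.

For each $S$ and $t\ge0$, choose lists $\mathcal L_{S,t}$ of size at most $Q^{N(R(S)+\gamma)}$ such that
$$x^{(t+1)}\in\mathcal L_{S,t}\big(x_S^{(t)},\,x_{S^c}^{(t+1)}\big)\tag{6}$$
with probability tending to one. Let $\mathcal G$ be the set of vectors with $|x|\le p$ that satisfy (6) for all $S$ and all $t<s_N$. If $s_N\le N$ tends to infinity slowly enough, then $\Pr(x\in\mathcal G)\to1$. For $s\le s_N$, let $\mathcal C_s=\{x^{(s)}:x\in\mathcal G\}$.

We first count the elements of $\mathcal C_s$ when each signal is known at its own resolution. For integers $0\le j_i\le s$, write
$$j(\ell)=\max_{i\in T_\ell}j_i,\qquad j^*=\max_{i\in\Lambda}j_i .$$

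**Lemma 2** The number of $c\in\mathcal C_s$ with prescribed values of $c_i^{(s-j_i)}$, $i\in\Lambda$, is at most
$$Q^{N\left(\sum_\ell R_\ell\, j(\ell)+\gamma j^*\right)}.$$

*Proof:* The prescribed values determine $c^{(0)}$. We reveal $c^{(1)},\dots,c^{(s)}$ in order. For $0\le t<s$, let $S_t=\{i:s-j_i\le t\}$. For $i\notin S_t$, the value $c_i^{(t+1)}$ is already prescribed. Hence, given $c^{(t)}$, relation (6) leaves at most $Q^{N(R(S_t)+\gamma)}$ choices for $c^{(t+1)}$. There is only one choice if $S_t$ is empty.

The set $S_t$ is nonempty for exactly $j^*$ values of $t$, and sensor $\ell$ sees it for exactly $j(\ell)$ values. Multiplying over $t$ gives the bound. ∎

Now take $M_\ell=\lceil(R_\ell+2\gamma)N\rceil$. Draw the matrices, independently of $x$, with independent $\mathcal N(0,1/N)$ entries. By the standard bound on the norm of a Gaussian matrix, there is a constant $a$ with $\Pr(\|A\|\le a)\to1$. Put $a'=1+2ap$.

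Fix $x\in\mathcal G$ and $s\le s_N$. Call $c\in\mathcal C_s$ *confusable* if
$$|A(c-x^{(s)})|\le a'Q^{-s}.$$
The *type* of $c$ is the vector $(j_i)$, where $j_i$ is the least nonnegative integer with
$$|c_i-x_i^{(s)}|\le4p\,Q^{j_i-s}.$$
Since $|c-x^{(s)}|\le4p$, we have $j_i\le s$.

For $c$ of a given type, $c_i^{(s-j_i)}$ is a point of the lattice $Q^{j_i-s}\mathbb Z^N$ within distance $5pQ^{j_i-s}$ of $x_i^{(s)}$ in the norm $|\cdot|$. By Lemmas 1(a) and 2, the number of such $c$ is at most
$$(15ep)^{LN}\,Q^{N\left(\sum_\ell R_\ell\, j(\ell)+\gamma j^*\right)}.\tag{7}$$

Let $w=(c-x^{(s)})_{T_\ell}$. The vector $A_\ell w$ has independent $\mathcal N(0,|w|^2)$ entries. If $j(\ell)\ge1$, then $|w|\ge Q^{j(\ell)-1-s}$, and Lemma 1(b) gives
$$\Pr\big(|A_\ell w|\le a'Q^{-s}\big)\le e^{N/2}(a'Q)^{M_\ell}\,Q^{-M_\ell\, j(\ell)}.\tag{8}$$
This bound is trivially true when $j(\ell)=0$.

The matrices are independent, and $\sum_\ell j(\ell)\ge j^*$. Multiplying (7) by the bounds (8), we find that a confusable $c$ of the given type exists with probability at most
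$$2^{bN}Q^{-\gamma Nj^*},$$
where $b$ does not depend on $N$, $x$, $s$ or the type. Choose $J$ with $Q^{\gamma J}\ge2^{b+1}$. Summing over $s$ and over types, the probability that some confusable $c$ has $j^*>J$ is at most $(N+1)^{L+1}2^{-N}$.

By Fubini's theorem, we can therefore fix matrices with $\|A\|\le a$ and a set $\mathcal G'\subseteq\mathcal G$ of probability tending to one, such that for $x\in\mathcal G'$ every confusable $c$, at every level $s\le s_N$, has $j^*\le J$. We claim that, for a constant $C_1$,
$$|x-x'|\le C_1\big(|A(x-x')|+Q^{-s_N}\big)\quad\text{for all }x\in\mathcal G',\ x'\in\mathcal G.\tag{9}$$

If $|A(x-x')|>1$, this follows from $|x-x'|\le2p$. Otherwise, let $s\le s_N$ be the largest integer with $|A(x-x')|\le Q^{-s}$. Then $x'^{(s)}$ is confusable, so
$$|x-x'|\le\big(4p\sqrt L\,Q^J+2p\big)Q^{-s}.$$
By maximality, $Q^{-s}\le Q|A(x-x')|+Q^{-s_N}$. This proves (9).

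> **Algorithm 1**
> 1. Store one vector $x'\in\mathcal G$ for each value of $x'^{(s_N)}$ in $\mathcal C_{s_N}$.
> 2. Sensor $\ell$ sends $A_\ell x_{T_\ell}$.
> 3. On receiving $y$, the decoder outputs a stored vector $\hat x$ that minimizes $|y-A\hat x|$.

Let $x\in\mathcal G'$ and $y=Ax+e$. Some stored vector is within $pQ^{-s_N}$ of $x$, so
$$|A(\hat x-x)|\le2|e|+apQ^{-s_N}.$$
Together with (9), this gives (1) with $\varepsilon_N=O(Q^{-s_N})$. Dividing the matrices by $a$ changes only the constant $C$. This establishes the following result and completes the proof of Theorem 1.

**Proposition 2** If $(R_\ell)$ satisfies (5), then $(R_\ell+2\gamma)$ is achievable for every $\gamma>0$.

### 4.2. Model Mismatch and Random Noise

The decoder does not need the noise level. It also tolerates model mismatch, since replacing $x$ by $x+w$ only adds $Aw$ to the noise.

One might expect random noise to permit lower rates than the worst-case noise in (1). For memoryless models it does not. Following [6], let $y=Ax+\sigma z$ with $z$ standard Gaussian, and require only $\|A_\ell\|_F^2\le M_\ell$. Allow the matrices and the decoder to depend on $\sigma$. Rates have *bounded noise sensitivity* if some such scheme satisfies
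$$\sup_{\sigma>0}\ \limsup_{N\to\infty}\ \sigma^{-2}\,\mathbb E|\hat x-x|^2<\infty.$$

**Proposition 3** For a memoryless model, the closure of the set of rates with bounded noise sensitivity is the region (5).

*Proof:* The output of Algorithm 1 satisfies $|\hat x|\le p$, and $|x|^2$ is uniformly integrable. The event on which (1) fails thus contributes $o(1)$ to the mean squared error. This proves the direct part.

For the converse, take $\sigma=2^{-k-m}$ and $V=V_S(k,m)$. By (4),
$$N h_S(k,m)=H([x]_{k+m}|V)\le I(x;y|V)+H([x]_{k+m}|y).$$
For large $N$, the integer vector $([x]_{k+m}-[\hat x]_{k+m})/\sigma$ has $LN$ entries and second moment $O(N)$. The last entropy is therefore $O(N)$, with a constant independent of $k$ and $m$.

Given $V$, the frames are independent and each lies in a known box. The conditional covariance of $x_{T_\ell}$ thus has norm at most $\lambda_\ell\sigma^2$, where $\lambda_\ell=nL4^m$ if $\ell$ sees $S$ and $\lambda_\ell=nL$ otherwise. The Gaussian maximum entropy bound gives
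$$I(x;y|V)\le\sum_\ell\frac{M_\ell}2\log(1+\lambda_\ell)\le mR(S)N+O(N)$$
for large $N$. Hence $h_S(k,m)\le mR(S)+O(1)$, and (5) follows. ∎

### 4.3. Decoding Cost

Algorithm 1 is an exhaustive search. For memoryless models it can be run on short blocks.

**Proposition 4** For a memoryless model, the rates of Proposition 2 are achievable with a stored table of size $N^{o(1)}$ and $N^{1+o(1)}$ arithmetic operations.

*Proof:* Apply Algorithm 1 to blocks whose length $N'$ is a multiple of $n$ of order $(\log N)^{1/3}$. Estimate the leftover entries by zero. By Lemma 1(a), the table has $2^{O(N'^2)}=N^{o(1)}$ entries.

By Minkowski's inequality, the blocks that satisfy (1) contribute an error of at most $C|e|+\varepsilon_{N'}$. On any other block the output has norm at most $p$, whatever the noise. By uniform integrability, the contribution of these blocks and of the leftover entries tends to zero in probability, uniformly in $e$. ∎

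This is an asymptotic statement, and the residual term decays slowly.

## 5. THE COST OF SEPARATE SENSING

By Theorem 1, the least centralized rate is $D(\Lambda)$. Let $R_{\rm dist}$ be the least sum rate in the distributed region.

**Definition 4 (Homogeneity)** Define $\underline h_S$ like $h_S$, with $\underline H$ in place of $\overline H$. A model is homogeneous if, for every $S$,
$$\lim_{m\to\infty}\frac1m\liminf_{k\to\infty}\underline h_S(k,m)=D(S).$$

For memoryless models $\underline h_S=h_S$. The condition then says that all long ranges of sufficiently fine scales have about the same refinement cost per bit.

**Theorem 2** (a) For every model of bounded power,
$$R_{\rm dist}=\max\Big\{\sum_S\lambda_SD(S):\ \lambda_S\ge0,\ \sum_{S\ni i}\lambda_S\le1\text{ for all }i\Big\},$$
and $D(\Lambda)\le R_{\rm dist}\le L\,D(\Lambda)$.

(b) If the model is homogeneous, then $R_{\rm dist}=D(\Lambda)$.

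(c) Every set function satisfying (3) is the refinement dimension of a memoryless model. In particular, the factor $L$ in (a) is attained.

*Proof:* (a) The formula is linear programming duality applied to (5). The lower bound is the constraint for $S=\Lambda$. By (3), the rates $R_i=D(\Lambda)$ are feasible, which gives the upper bound.

(b) Fix $k,m$ and put $\imath_S=\imath([x]_{k+m}|V_S)$. Writing $P(\cdot)$ for the probability of the observed value, we have
$$\imath_S+\imath_T-\imath_{S\cup T}-\imath_{S\cap T}=\log\frac{P(V_S)P(V_T)}{P(V_{S\cup T})P(V_{S\cap T})}.$$
The variable $V_{S\cap T}$ is equivalent to the pair $(V_S,V_T)$, and $V_{S\cup T}$ is a function of either member of the pair. The fraction therefore has expectation at most 1. By Markov's inequality, its logarithm exceeds $\sqrt N$ with vanishing probability. Thus
$$\underline h_S+\underline h_T\le h_{S\cup T}+h_{S\cap T}.$$
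Homogeneity now gives $D(S)+D(T)\le D(S\cup T)+D(S\cap T)$.

Take the greedy allocation [14], $R_i=D(\{1,\dots,i\})-D(\{1,\dots,i-1\})\ge0$. Its sum is $D(\Lambda)$. For $i\in S$, the preceding inequality gives
$$R_i\ge D(S\cap\{1,\dots,i\})-D(S\cap\{1,\dots,i-1\}).$$
Summing over $i\in S$ yields (5).

(c) Let $F$ satisfy (3). We take $n=1$ and specify the binary digits of $X_1,\dots,X_L\in[0,1)$. Fix $r\ge1$ with $2^r\ge L$, and regard each group of $r$ consecutive digits as an element of $\mathbb F_{2^r}$. Divide the groups into consecutive epochs of lengths $1,2,3,\dots$, and label the epochs cyclically by the subsets $T\subseteq\Lambda$.

In group $\nu$ of an epoch labeled $T$, the signals outside $T$ are zero. Those in $T$ form a uniformly random word of a Reed–Solomon code of length $|T|$ and dimension
$$d_\nu=\lfloor\nu F(T)\rfloor-\lfloor(\nu-1)F(T)\rfloor\le|T|.$$
Different groups are independent. Given its symbols outside $S$, this word has entropy $r(d_\nu-|T\setminus S|)_+$.

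The numbers $d_\nu$ take at most two adjacent values, and their sum over $g$ consecutive groups is $gF(T)+O(1)$. The entropy per digit within the epoch is therefore $(F(T)-|T\setminus S|)_+$, up to a bounded total error. By (3), this is at most $F(S)$, with equality for $T=S$.

A window of $m$ digits meets $O(\sqrt m)$ epochs, and some such windows lie inside an epoch labeled $S$. Hence $\sup_kh_S(k,m)=mF(S)+O(\sqrt m)$ and $D=F$. The choice $F(S)=1$ for all nonempty $S$ gives $R_{\rm dist}=L$. ∎

For two sensors, the loss is $\big(D(\{1\})+D(\{2\})-D(\{1,2\})\big)_+$.

The next examples show that the region cannot be computed from the information dimensions $d(X_S)=\lim_kH([X_S]_k)/k$. In both, $n=1$ and $U_1,U_2,\dots$ are independent fair bits.

**Example 1 (A homogeneous model)** Let $X_1=\sum_t2^{-t}U_t$ and $X_2=\sum_t2^{-t}U_{2t}$. Then $d(X_1)=d(X_2)=1$ and $d(X_1,X_2)=3/2$. A region built from these dimensions would contain $(1,1/2)$.

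Counting digits gives $h_{\{1\}}=m/2+O(1)$, $h_{\{1,2\}}=3m/2+O(1)$, and $h_{\{2\}}=m$ for $k\ge m$. The true region is thus $R_1\ge1/2$, $R_2\ge1$. The second signal must be sampled at full rate, although it is a function of the first.

**Example 2 (Maximal loss with uniform signals)** Divide the perfect squares into consecutive finite runs, where run $\nu$ is longer than all earlier runs together by at least $\nu$. Assign the runs cyclically to $1,\dots,L$. The binary digits of $X_i$ are $U_1,U_2,\dots$, with the indices assigned to $i$ deleted. Each $X_i$ is uniform on $[0,1]$.

Fix a nonempty $S$, and let $\tau$ be the largest index revealed by $[X_S]_k$. All nonsquare indices up to $\tau$ are revealed as well. The next $m$ digits of each signal span an interval of $m+O(\sqrt m)$ indices, containing $O(\sqrt m)$ squares. Therefore
$$H([X_S]_{k+m}|[X_S]_k)=m+O(\sqrt m),$$
uniformly in $k$. Every nonempty subcollection has information dimension 1 and centralized rate 1, just as if the $L$ signals were identical.

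Now let $\tau$ be the last index of a run $\nu\ge m$ assigned to $i$. Let $k$ be the number of digits of $X_i$ with index at most $\tau$. Every other signal has at least $k+m$ such digits. The next $m$ digits of $X_i$ are thus independent of $V_{\{i\}}(k,m)$, and $D(\{i\})=1$. Every sensor must sample at full rate.

## 6. TWO FAMILIES OF CORRELATION MODELS

### 6.1. Smooth Memoryless Models

Suppose that the law of $X$ is a countable mixture, each component having a density on an embedded $C^1$ submanifold of $\mathbb R^{Ln}$. Points are allowed as manifolds. This class includes the sources of [8], [9] with finite second moment, as well as nonlinear correlations.

Let $\mathcal T$ be the tangent space at $X$ of the manifold from which $X$ was drawn. Put $d=\dim\mathcal T$ and $d_S=\dim\{v\in\mathcal T:v_{S^c}=0\}$.

**Proposition 5** Such a memoryless model is homogeneous, and $D(S)=\mathbb E[d_S]/n$. In particular, separate sensing incurs no loss in sum rate.

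*Proof:* Fix $S$ and $\eta>0$. At each point, one can adjoin $d_S$ coordinates to $X_{S^c}$ so that the resulting projection is injective on $\mathcal T$. That projection is then bi-Lipschitz on a neighborhood in the manifold.

By countable covering and inner regularity, there is a label $Z$ with finitely many values and $\Pr(Z=0)\le\eta$, with the following property. Given $Z=z\ne0$, the vector $X$ has a bounded density on a compact subset of one chart, $d$ and $d_S$ are constant there, and one such projection is bi-Lipschitz there.

Condition on such a value $z$. Implied constants may depend on $\eta$, but not on $k$ or $m$. Refining the $d_S$ adjoined coordinates shows that
$$H([X]_{k+m}\,|\,[X_S]_k,[X_{S^c}]_{k+m})\le md_S+O(1)\quad\text{for all }k.\tag{10}$$
The compact set meets $O(2^{dk})$ cubes of side $2^{-k}$, each of probability $O(2^{-dk})$. Hence $H([X]_k)=dk+O(1)$, and
$$H([X]_{k+m}|[X]_k)=md+O(1).$$

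For fixed $m$ and large $k$, the part of the compact set in any one cube lies within $2^{-k-m}$ of the affine tangent plane at one of its points. That plane projects onto the coordinates $S^c$ with dimension $d-d_S$. Thus
$$H([X_{S^c}]_{k+m}|[X]_k)\le m(d-d_S)+O(1).$$
By the chain rule, the entropy in (10) is at least $md_S-O(1)$ for large $k$.

Removing the conditioning changes this entropy by at most $H(Z)$, and the event $Z=0$ contributes at most $\eta nLm$. Both $\sup_k nh_S(k,m)$ and $\liminf_k nh_S(k,m)$ are therefore within $\eta nLm+O(1)$ of $m\,\mathbb E[d_S]$. Divide by $m$, let $m\to\infty$, and then let $\eta\to0$. ∎

### 6.2. Signals Linked by Sparse Filtering

We return to the model of [1], which is not memoryless. Let $x_1$ be standard Gaussian in $\mathbb R^N$, and let $x_2=x_1\circledast f$ be its circular convolution with an independent $K$-sparse filter $f$. The support of $f$ may have any distribution. Given the support, the taps are independent $\mathcal N(0,1/K)$ variables.

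**Proposition 6** If $K\to\infty$ and $K/N\to\kappa\in[0,1]$, the distributed sampling region of this model is
$$R_1\ge\kappa,\qquad R_2\ge\kappa,\qquad R_1+R_2\ge1+\kappa,$$
and the centralized rate is $1+\kappa$.

*Proof:* Put $u=\sqrt Nf$, and denote the unitary DFT by a tilde, so that $\tilde x_2=\tilde u\,\tilde x_1$ entrywise. Given the support, each entry of $\tilde u$ or $\tilde x_1$ is a centered Gaussian vector in $\mathbb C=\mathbb R^2$ with unit second moment.

Given $f$, the variable $|x_2|^2$ has mean $\|f\|_2^2$, which tends to 1 in probability. Its conditional variance is $2\|\tilde u\|_4^4/N^2$, whose expectation is $O(1/N)$. The model thus has bounded power.

Fix $0<\delta<1/4$. Let $\Omega$ be the set of frequencies at which both $\tilde u$ and $\tilde x_1$ have modulus in $[\delta,1/\delta]$. Take a $(1/\delta)$-Lipschitz function with values in $[0,1]$, equal to 1 outside this interval and to 0 on $[2\delta,1/(2\delta)]$. Its average over the moduli of $\tilde u$ has conditional mean at most $4\delta$. By the Gaussian Poincaré inequality, its conditional variance is at most $1/(\delta^2K)$. The same bounds hold for $\tilde x_1$. Hence, with probability tending to one, $\Omega$ misses at most $10\delta N$ frequencies. We consider only such realizations.

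Once $\Omega$ is fixed, each of $\tilde u,\tilde x_1,\tilde x_2$ restricted to $\Omega$ is a Lipschitz function of the other two. Implied constants below may depend on $\delta$, but not on $k$, $m$ or $N$.

*Upper bounds.* Specify $\Omega$ and the support of $f$, at a cost of $2N$ bits. Given also $V_S(k,m)$, both $x$ and $\tilde u|_\Omega$ are known to accuracy $O(2^{-k})$. By Lemma 1(a), improving this accuracy to $O(2^{-k-m})$ within a known real subspace of dimension $M=O(N)$ costs $mM+O(N)$ bits. We refine:

- $\tilde u|_\Omega$, which lies in a subspace of dimension at most $K$;
- $\tilde x_1$ and $\tilde x_2$ outside $\Omega$, of total real dimension at most $20\delta N$ by conjugate symmetry;
- $x_1$ as well, if $S=\{1,2\}$.

In each case $x$ is then known to accuracy $O(2^{-k-m})$, which leaves $2^{O(N)}$ values for $[x]_{k+m}$. Letting $m\to\infty$ and then $\delta\to0$ gives
$$D(\{1\})\le\kappa,\qquad D(\{2\})\le\kappa,\qquad D(\{1,2\})\le1+\kappa.$$

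*Lower bounds.* Condition on the support. Fix a value of $[x]_m$ and a possible set $\Omega$. Let $E$ be the space of real vectors that vanish off the support and whose DFT vanishes outside $\Omega$. Then $\dim E\ge K-10\delta N$.

The fixed data confine $x_1$ to a cube of side $2^{-m}$. They also confine $\tilde u|_\Omega$, and hence the orthogonal projection of $u$ on $E$, to a ball of radius $O(2^{-m})$. By independence and Lemma 1(b), these two constraints hold together with probability at most
$$2^{-m(N+K-10\delta N)+O(N)}.$$
Summing over the at most $2^N$ sets $\Omega$ and averaging over supports preserves this bound.

With probability tending to one, $[x]_0$ lies in a set of size $2^{O(N)}$. Lists for $[x]_m$ given $[x]_0$ that succeed with probability tending to one must therefore have size at least $2^{m(N+K-10\delta N)-O(N)}$. Thus
$$h_{\{1,2\}}(0,m)\ge m(1+\kappa-10\delta)-O(1),$$
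and $D(\{1,2\})=1+\kappa$. Finally, (3) gives $D(\{i\})\ge D(\{1,2\})-1=\kappa$. Theorem 1 completes the proof. ∎

For $\kappa\le1/2$, the annihilating filter scheme of [1] uses rates $R_i\ge2\kappa$ and $R_1+R_2\ge1+2\kappa$. It is noted there that a combinatorial search can remove the factor 2 for noiseless measurements. Proposition 6 shows that all rates strictly above these smaller bounds allow noise amplification bounded independently of $N$, and that no stable scheme can go below them. We do not obtain an efficient decoder for this model.

## 7. CONCLUSIONS

The asymptotic sampling region for stable linear sensing has been determined for all correlation models of bounded power, with one inequality for each subset of signals. Separate sensing is free for homogeneous models and for the Gaussian sparse filtering model, while in general it can cost a factor equal to the number of sensors. Two questions remain open here: how the best constant in (1) grows near the boundary of the region, and which models with memory can be decoded efficiently throughout it.
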